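\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[toc,page]{appendix}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Equilibrium Equations for Vote Trading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}
Jones characterized the non-trivial Nash equilibria of a vote trading game by eight equations in eight angles. In this game an odd committee decides two issues by majority, private utilities are drawn independently from a common density that is positive almost everywhere, and two voters may swap one vote for another. We prove the characterization in three short paragraphs. One observation about the vote margin gives all eight equations, without cases or conditional probabilities, and two rounds of best response rule out the degenerate profiles at which the equations are undefined. The same two rounds shorten the proof that a non-trivial equilibrium exists. As in the original proof, the direction of the swap is fixed. An example shows that the characterization can fail if a coin chooses between two available directions.

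\section{Introduction}

A majority vote counts the supporters of a proposal but does not record how much they care. When a committee faces several proposals, its members can express intensity by trading, giving up a vote on a minor issue to gain one on a major issue. Each member must then decide when such a trade is worth offering.

The literature on these exchanges is surveyed by Casella and Mac\'e~\cite{CM}. Buchanan and Tullock~\cite{BT} saw trading as a way for strong preferences to be heard, while Riker and Brams~\cite{RB} showed that a series of individually attractive trades can leave everyone worse off. Casella and Palfrey~\cite{CP} later studied where sequences of trades lead when preferences are commonly known.

Jones~\cite{Jones} considers two traders who know only the distribution from which preferences are drawn. His main result, Theorem~1 of~\cite{Jones}, says that the non-trivial equilibria are exactly the solutions of eight equations. His proof is the only one we know of. It lists eight conditional probabilities for the opinions of a willing partner, evaluates a trade in one of eight regions by means of four events, and leaves the other seven regions to analogy. The equations are undefined wherever a ratio reads $0/0$. A separate lemma \cite[Appendix~B]{Jones} addresses this by following a chain of implications through the system. That lemma starts from a solution of the equations, whereas the ``only if'' direction needs the corresponding fact for an equilibrium.

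We keep Jones's underlying idea, which is to weigh the chance of winning one issue against the chance of losing the other, and we keep his count of pivotal votes. Deriving threshold strategies from pivot probabilities is standard in voting games~\cite{PR}, and the effect of changing one ballot is the familiar discrete derivative of the majority function~\cite[Chapter~2]{OD}.

The argument becomes simpler in three ways. First, we look at each issue from the side of the voter who gives it up. The gain and the loss are then the same calculation, for both traders and in every quadrant. Second, we value the offer instead of the completed trade, so nothing is conditioned on the partner's willingness and the formula holds against every strategy. Third, we replace the chain of implications by the remark that a best response to a willing partner includes both opinions on the issue being given up. The resulting proof cites no outside result. It does not need the density to be continuous, and it derives the wedge shape of the strategies without assuming it.

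\section{The Vote Trading Model}

Let $n\ge3$ be odd. Voters $v_1,\dots,v_n$ decide issues $t_1$ and $t_2$ by separate majority votes. Each voter privately and independently draws utilities $u=(u_1,u_2)$ from a density $f$ on $[-1,1]^2$ that is positive almost everywhere. The two coordinates may be correlated. She receives $u_\ell$ if $t_\ell$ passes and $-u_\ell$ if it fails, summed over $\ell=1,2$. We ignore null sets throughout, so her \emph{opinion} on $t_\ell$ is $s_\ell=\operatorname{sgn}u_\ell\in\{\pm1\}$, and $s=(s_1,s_2)$ names her quadrant. Write $Q_\ell^\pm=P(s_\ell=\pm1)>0$.

The traders are $v_1$ and $v_2$. With $\{j,k\}=\{1,2\}$, we say that $v_j$ \emph{buys} $t_j$ and \emph{sells} $t_k$. After seeing their own utilities, they simultaneously decide whether to offer this trade. If both offer, the seller of each issue casts her ballot on it according to the buyer's opinion. Every other ballot follows the opinion of its owner. This is the game solved in \cite[Appendix~A]{Jones}; a variant is considered in Section~\ref{sec:coin}.

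A strategy is a measurable set of utilities at which the trader offers. A Nash equilibrium is a pair of strategies, each maximizing its owner's expected payoff against the other. It is \emph{non-trivial} if at least one trader offers with positive probability.

For $v_j$, the \emph{wedge} of angle $\theta\in[0,\pi/2]$ in a quadrant consists of the points of that quadrant with $\arctan(|u_k|/|u_j|)<\theta$. A wedge of positive angle has positive probability. Following~\cite{Jones}, we number the quadrants counterclockwise from $(+,+)$ and write $\theta_1,\dots,\theta_4$ for the angles of $v_1$ and $\theta_5,\dots,\theta_8$ for those of $v_2$. The probability of the $i$th wedge is $I_i=I_i(\theta_i)$.

\subsection{Nash Equilibria of the Trading Game}

A trade matters on an issue only when the traders disagree and the rest of the committee is closely divided. Table~\ref{tab:margin} shows this for five voters. Here and below, a \emph{margin} is the number of votes in favor minus the number against.

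\begin{table}[h]
\centering
\begin{tabular}{r||c|c|c|c|}
margin without the trade & $-3$ & $\mathbf{-1}$ & $1$ & $3$\\
\hline
margin with the trade & $-1$ & $\mathbf{1}$ & $3$ & $5$
\end{tabular}
\caption{An issue that the buyer supports and the seller opposes, with $n=5$. The outcome changes only when the seller's side leads by one.}
\label{tab:margin}
\end{table}

Two kinds of probability therefore enter. The $n-2$ non-traders have margin $\pm1$ on $t_\ell$ with the binomial probability
\[
w_\ell^{\pm}=\binom{n-2}{\frac{n-3}{2}}(Q_\ell^{\pm})^{\frac{n-1}{2}}(Q_\ell^{\mp})^{\frac{n-3}{2}}>0 ,
\]
where the superscript on $w_\ell$ is a label for the sign. For a trader with opinions $s$, set
\[
D_\ell=P(\text{her partner offers and has opinion $-s_\ell$ on $t_\ell$}).
\]
As in~\cite{Jones}, we put $\arctan(a/0)=\pi/2$ for $a>0$ and leave $0/0$ undefined, so an equation containing $0/0$ is not satisfied.

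\begin{theorem}[Jones]\label{thm:ne}
In the game above, a pair of strategies is a non-trivial Nash equilibrium if and only if each trader $v_j$ offers, in each quadrant $s$, on the wedge of angle
\begin{equation}\label{eq:ne}
\theta=\arctan\frac{D_j\,w_j^{-s_j}}{D_k\,w_k^{s_k}}.
\end{equation}
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{sec:proof}.
\end{proof}

Each $D_\ell$ is the total probability of the partner's two wedges in a half-square. Written out, \eqref{eq:ne} is therefore
\begin{align*}
\theta_1&=\arctan\frac{(I_6+I_7)\,w_1^-}{(I_7+I_8)\,w_2^+}, &
\theta_5&=\arctan\frac{(I_3+I_4)\,w_2^-}{(I_2+I_3)\,w_1^+},\\
\theta_2&=\arctan\frac{(I_5+I_8)\,w_1^+}{(I_7+I_8)\,w_2^+}, &
\theta_6&=\arctan\frac{(I_3+I_4)\,w_2^-}{(I_1+I_4)\,w_1^-},\\
\theta_3&=\arctan\frac{(I_5+I_8)\,w_1^+}{(I_5+I_6)\,w_2^-}, &
\theta_7&=\arctan\frac{(I_1+I_2)\,w_2^+}{(I_1+I_4)\,w_1^-},\\
\theta_4&=\arctan\frac{(I_6+I_7)\,w_1^-}{(I_5+I_6)\,w_2^-}, &
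\theta_8&=\arctan\frac{(I_1+I_2)\,w_2^+}{(I_2+I_3)\,w_1^+}.
\end{align*}
Once the binomial coefficient is cancelled, these are Equations~(2)--(9) of~\cite{Jones}.

A quantitative form of the last step of the proof also recovers Corollary~1 of~\cite{Jones}.

\begin{corollary}[Jones]\label{cor:exist}
The game above has a non-trivial Nash equilibrium.
\end{corollary}

\begin{proof}
The proof is in Appendix~\ref{sec:exist}. The plan of applying Brouwer's theorem away from the no-trade profile is Jones's, after Nash~\cite{Nash}. Composing the two best responses lets us use a four-dimensional cube in place of his eight-dimensional polytope and its supporting lemma.
\end{proof}

\subsection{Offers in Both Directions}\label{sec:coin}

In his description of the model, Jones lets a voter offer in both directions, with a random choice if both trades are available. His proof and his equations value each direction on its own, as we do, and the random choice does not enter them. The theorem has to be read in this way. Appendix~\ref{sec:example} gives a continuous density, positive almost everywhere, for which a solution of the eight equations is not an equilibrium once the voters take a fair coin into account.

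\section{Discussion}

The eight equations express a single rule: a trade reverses an issue exactly when the traders disagree and the seller's side leads by one among the other voters. This rule makes the value of an offer linear on each quadrant. All that remains is to see that the linear function is never identically zero in a non-trivial equilibrium, and this holds because the issue one trader sells is the issue the other buys.

The argument uses the independence of the other ballots from the traders' utilities, and we have treated only the model with one trading pair. The welfare calculations and the approximation for group-wide trading in~\cite{Jones} are separate matters that we do not revisit.

\newpage

\begin{appendices}

\section{Proof of Theorem~\ref{thm:ne}}\label{sec:proof}

\emph{The value of an offer.} Take either issue, let $\sigma$ be its seller's opinion, and let $S$ be the margin among the non-traders. If the traders agree on the issue, trading changes no ballot on it. If they disagree, trading moves the overall margin from $S$ to $S-2\sigma$. Since $S$ is odd, the outcome changes exactly when $S=\sigma$, and it changes in the buyer's favor. Now $S$ is independent of the traders' utilities, and payoffs add over issues. So for $v_j$ with utilities $u$, the expected gain from offering rather than declining is
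\[
G(u)=2a|u_j|-2b|u_k|,\qquad a=D_j\,w_j^{-s_j},\quad b=D_k\,w_k^{s_k},
\]
where $a,b\ge0$ are constant on each quadrant.

\medskip
\emph{Best responses.} A strategy $R$ is a best response exactly when it maximizes $\int_R Gf$, that is, when it contains $\{G>0\}$ and avoids $\{G<0\}$. On a quadrant with $(a,b)\ne(0,0)$, the set $\{G=0\}$ is null and $\{G>0\}$ is the wedge of angle $\arctan(a/b)$. Hence, as long as $a=b=0$ never occurs, a pair of strategies is an equilibrium if and only if it satisfies~\eqref{eq:ne}. A solution of~\eqref{eq:ne} never has $a=b=0$, so it is an equilibrium, and it is non-trivial because some $D_\ell$ is positive.

\medskip
\emph{Non-degeneracy.} For the converse, it suffices to show that a non-trivial equilibrium has $a>0$ throughout. Say $v_k$ offers with positive probability. Then $v_j$ has $D_j>0$, and so $a>0$, for some value of $s_j$. She therefore offers with positive probability in both quadrants with that $s_j$. These two quadrants carry opposite opinions on $t_k$, the issue that $v_k$ buys, so $v_k$ has $a>0$ in all four quadrants. Since $v_j$ also offers with positive probability, the same argument applies with the traders exchanged. \qed

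\section{Proof of Corollary~\ref{cor:exist}}\label{sec:exist}

We use Brouwer's theorem: a continuous map of a closed, bounded cube in $\mathbb R^d$ into itself has a fixed point~\cite{Smart}.

Each $I_i(\theta)$ is continuous, nondecreasing, and positive for $\theta>0$. So if one trader uses four positive angles, the other's best response, given by the right side of~\eqref{eq:ne}, has four positive angles that depend continuously on them. Let $\Phi:(0,\pi/2]^4\to(0,\pi/2]^4$ be the continuous map that takes the angles of $v_2$, forms the best response of $v_1$, and returns the best response of $v_2$ to that. Put
\[
c=\min\{w_1^+,w_1^-,w_2^+,w_2^-\}>0,\qquad
\varepsilon=\min_{1\le i\le4}I_i\bigl(\arctan(c/2)\bigr)>0 .
\]

Suppose $v_2$ starts by offering with probability $p>0$. For one value of $s_1$, trader $v_1$ has $D_1\ge p/2$, while $D_2\le p$ always. In both quadrants with that $s_1$ she has $a/b\ge c/2$, so each of her two wedges there has probability at least $\varepsilon$. Against this response, $v_2$ has $a\ge c\varepsilon$ and $b\le1$ in every quadrant. Thus $\Phi$ maps $[\arctan(c\varepsilon),\pi/2]^4$ into itself. A fixed point, paired with the best response of $v_1$ to it, is a non-trivial equilibrium. \qed

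\section{An Example with a Random Direction of Trade}\label{sec:example}

This appendix supports Section~\ref{sec:coin} and is not used in the proofs above. Let each trader offer to buy $t_1$, to buy $t_2$, both, or neither, and let a fair coin decide when both trades are available. Eight angles now describe the profile in which each trader offers to buy $t_1$ on wedges 1--4 and to buy $t_2$ on wedges 5--8.

Cut quadrants 1 and 3 along $|u_2|/|u_1|=\frac12$ and $|u_2|/|u_1|=2$, and cut quadrants 2 and 4 along $|u_2|=|u_1|$. In quadrants 1 through 4, moving away from the $u_1$-axis, give the sectors the probabilities
\[
\tfrac1{21}(2,6,2),\qquad \tfrac1{21}(2,2),\qquad \tfrac1{21}(1,1,1),\qquad \tfrac1{21}(2,2).
\]
To obtain a continuous density that is positive almost everywhere, take on each sector a suitable multiple of the distance to the union of the cuts and axes. Then $Q_1^+=Q_2^+=\frac23$, so both issues have the same weights $w^\pm$, with $w^+=2w^-$. The angles with tangents $(\frac12,1,2,1,\frac12,1,2,1)$ give $I_i=\frac2{21}$ for every $i$, and hence solve the eight equations. A trader following them makes both offers only on the middle sector $C$ of quadrant 3, which has probability $\frac1{21}$.

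Consider a trader with utilities $(x,-x)$, where $0<x<1$. She is on the boundary of wedges 4 and 8, so either offer alone is worth zero. A partner in $C$ disagrees with her only on $t_1$. Against that partner, buying $t_1$ is worth $2xw^-$ and selling it is worth $-2xw^+$. If she makes both offers, she receives the sum of the two separate values, except that the coin halves these two terms. Her gain is therefore
\[
0+0-\frac12\cdot\frac1{21}\,(2xw^--2xw^+)=\frac{xw^-}{21}>0 .
\]
By continuity, making both offers is strictly best on a neighborhood of $(x,-x)$. The profile never makes both offers in quadrant 4, so it is not an equilibrium of the game with the coin.

\end{appendices}

\end{document}
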